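\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qdim}{\operatorname{qdim}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tm}{\tilde\mu}
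\newcommand{\tn}{\tilde\nu}

\title[Colombo determinants and the Horn problem]{Real zeros of twisted
Colombo determinants and the randomized Horn problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 15A15; Secondary 15B48, 60B20, 05E10, 14N35}
\keywords{difference-power matrix, real-rooted polynomial, Horn problem,
Littlewood--Richardson coefficient, quantum cohomology}

\begin{document}

\begin{abstract}
Let \(x_1<\dots<x_n\) and \(y_1<\dots<y_n\) be real, let \(d\ge n-1\) be
an integer, and multiply by a variable \(t\) those entries of
\([(x_r-y_s)^d]\) for which \(x_r<y_s\).  Colombo's conjecture of 1928,
settled in 2026, says that the determinant is nonzero when \(t=1\),
\(\vct x=\vct y\) and \(n\) is even.  We prove that the determinant always
has only real zeros in \(t\), and we identify it with a generating
function for the inertia of a random matrix.

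It follows that, for all Hermitian \(\Mat A,\Mat B\) and Haar unitary
\(\Mat U\), there are \emph{independent} random variables
\(\xi_1,\dots,\xi_n\) such that, for each \(k\), the \(k\)-th largest
eigenvalue of \(\Mat A+\Mat U\Mat B\Mat U^*\) has the law of the \(k\)-th
largest \(\xi_j\).  One explicit \(n\times n\) determinant gives all these
laws.  The same holds for the shifted rows of a random constituent of a
tensor product of two irreducible \(GL_n\)-modules.  Finally, the quantum
product of two Schubert classes of a Grassmannian, weighted by quantum
dimensions, is a real-rooted polynomial in \(q\).  The proof factors the
kernel by knot removal and shows, through a three-term Pl\"ucker relation,
that each factor preserves interlacing.
\end{abstract}

\maketitle
\tableofcontents

\section{Origin, earlier work, and main results}\label{sec:intro}

\subsection{From Colombo's matrix to Horn's problem}

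In his work on a Goursat problem for hyperbolic equations, Colombo
\cite{Colombo} conjectured that \([(x_r-x_s)^d]_{r,s=1}^n\) is nonsingular
for distinct real nodes, even \(n\), and every integer \(d\ge n-1\).  Even
exponents are covered by Dyn--Goodman--Micchelli \cite{DGM}.  Odd
exponents were settled by Li--Tie--Wang--Liu \cite{LTWL}, who used
Sylvester's bound on the real factors of a sum of powers, and by Ma
\cite{Ma}, who found the sign of the Pfaffian.  These results leave two
questions.  What does the determinant measure, and is there a single
reason for its nonvanishing in both parities?

Both can be answered by deforming the matrix.  Throughout, \(n\ge2\), the
symbol \(\chi(\cdot)\) is \(1\) or \(0\) according as its argument is true
or false, and \(\Delta(\vct x)=\prod_{r<s}(x_s-x_r)\).  For strictly
increasing \(\vct x,\vct y\in\RR^n\) and an integer \(d\ge n-1\), put
\begin{equation}\label{eq:D}
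 \kappa_d(u;t)=u^{n-1}|u|^{d-n+1}t^{\chi(u<0)},\qquad
 D_d(\vct x,\vct y;t)=\det\bigl[\kappa_d(x_r-y_s;t)\bigr]_{r,s=1}^n .
\end{equation}
We call \(D_d\) the \emph{twisted Colombo determinant}.  With this choice
of signs it equals \(\det[(x_r-y_s)^d]\) at \(t=(-1)^{d-n+1}\).

This polynomial turns out to belong to the \emph{randomized Horn problem},
which asks for the law of the spectrum of
\(\Mat A+\Mat U\Mat B\Mat U^*\).  Here \(\Mat A,\Mat B\) are Hermitian,
and \(\Mat U\) always denotes a Haar distributed \(n\times n\) unitary
matrix, independent of everything else.

\subsection{Existing methods and the present results}

The joint law of that spectrum is known as an \(n\)-fold Fourier integral
of a product of three determinants; see Zuber \cite{Zuber} and
Coquereaux--McSwiggen--Zuber \cite{CMZ}.  Simpler formulas are known when
one summand is special, for instance of rank one \cite{FZ} or a random
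matrix of derivative type \cite{KR}.  For determinantal point processes
with Hermitian kernels, the number of points in a set is a sum of
independent Bernoulli variables \cite{HKPV}, which explains the Gaussian
fluctuations found by Costin--Lebowitz \cite{CL}.  That theory does not
apply to two general fixed summands, whose sum has a fixed trace.  We
prove that its conclusion nevertheless holds for every half-line.

Write \(\ind\Mat M\) for the number of negative eigenvalues of a Hermitian
matrix \(\Mat M\).

\begin{theorem}[Twisted Colombo determinants]\label{thm:colombo}
Let \(\vct x,\vct y,d\) be as in \eqref{eq:D}.  The matrix
\(\Mat M=\diag(\vct x)-\Mat U\diag(\vct y)\Mat U^*\) is almost surely
nonsingular, and
\begin{equation}\label{eq:inertia}
 D_d(\vct x,\vct y;t)=\prod_{j=0}^{n-1}\binom dj\cdot
 \Delta(\vct x)\Delta(\vct y)\,
 \EE\bigl[\,|\det\Mat M|^{d-n+1}\,t^{\ind\Mat M}\bigr].
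\end{equation}
All zeros of this polynomial in \(t\) are real and nonpositive, and the
negative ones are simple.
\end{theorem}

Both parities of Colombo's conjecture follow in a few lines
(Corollary~\ref{cor:colombo}).

\begin{example}
For \(\vct x=(1,3,5)\), \(\vct y=(0,2,4)\) and \(d=2\),
\[
 D_2=\det\begin{pmatrix}1&t&9t\\9&1&t\\25&9&1\end{pmatrix}
 =1+486t+25t^2 .
\]
So \(\Mat M\) has \(0\), \(1\), \(2\) negative eigenvalues with
probabilities \(1/512\), \(486/512\), \(25/512\).
\end{example}

Our main theorem also allows random summands.  A random Hermitian matrix
is a \emph{polynomial ensemble} if its eigenvalue density is proportional
to \(\Delta(\vct x)\det[\phi_r(x_s)]\), where the \(\phi_r\) are real and
\((1+|x|)^{n-1}\phi_r(x)\) is integrable.  The ensembles with density
proportional to \(e^{-\operatorname{tr}V}\), for any potential \(V\) of
sufficient growth, are examples.

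We say that random variables \(\eta_1\ge\dots\ge\eta_n\) have an
\emph{independent model} if there are independent real random variables
\(\xi_1,\dots,\xi_n\) such that, for each \(k\), the variable \(\eta_k\)
has the law of the \(k\)-th largest \(\xi_j\).  This concerns each
\(\eta_k\) separately, and not their joint law.

\begin{theorem}[Sums of Hermitian matrices]\label{thm:horn}
Let \(\Mat A,\Mat B\) be independent \(n\times n\) Hermitian matrices,
each either deterministic or a polynomial ensemble.  Let \(\cN(z)\) be the
number of eigenvalues of \(\Mat H=\Mat A+\Mat U\Mat B\Mat U^*\) in
\((z,\infty)\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(z\in\RR\), \(\cN(z)\) has the law of a sum of \(n\)
independent Bernoulli variables.
\item If at least one of \(\Mat A,\Mat B\) is deterministic, the
eigenvalues of \(\Mat H\) have an independent model.
\item If both are deterministic, with simple spectra \((\alpha_r)\) and
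\((\beta_s)\), then
\[
 \EE\,t^{\cN(z)}=
 \frac{\det\bigl[(z-\alpha_r-\beta_s)^{n-1}\,
       t^{\chi(\alpha_r+\beta_s>z)}\bigr]}
      {\det\bigl[(z-\alpha_r-\beta_s)^{n-1}\bigr]}.
\]
\end{enumerate}
\end{theorem}

Horn's problem has a discrete form and a quantum form, and the phenomenon
is present in both.  For a partition \(\lambda\) with at most \(n\) parts,
let \(s_\lambda\) be the Schur polynomial in \(n\) variables and put
\(\tl_r=\lambda_r+n-r\).  For \(\vct\zeta\in(\mathbb C\setminus\{0\})^n\)
and \(k\in\ZZ\), let \(\omega(k)\) be the divided difference of \(u^k\) at
\(\zeta_1,\dots,\zeta_n\).  For distinct \(\zeta_j\) this means
\begin{equation}\label{eq:omega}
 \omega(k)=\sum_{j=1}^n\frac{\zeta_j^k}{\prod_{i\ne j}(\zeta_j-\zeta_i)}.
\end{equation}

\begin{theorem}[Tensor products]\label{thm:tensor}
Let \(\vct\zeta\in(0,\infty)^n\), write
\(s_\lambda s_\mu=\sum_\nu c_{\lambda\mu}^\nu s_\nu\), and choose \(\nu\)
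with probability \(c_{\lambda\mu}^\nu s_\nu(\vct\zeta)/
(s_\lambda(\vct\zeta)s_\mu(\vct\zeta))\).  Then \(\tn_1>\dots>\tn_n\) have
an independent model.  For \(z\in\ZZ\), the count
\(\cN(z)=\#\{r:\tn_r>z\}\) has the law of a sum of \(n\) independent
Bernoulli variables, and
\begin{equation}\label{eq:tensor}
 \EE\,t^{\cN(z)}=
 \frac{\det\bigl[\omega(\tl_r+\tm_s-z-1)\,t^{\chi(\tl_r+\tm_s>z)}\bigr]}
      {\det\bigl[\omega(\tl_r+\tm_s-z-1)\bigr]}.
\end{equation}
\end{theorem}

For \(\vct\zeta=(1,\dots,1)\) one has \(\omega(k)=\binom{k}{n-1}\), and
\(\nu\) is a constituent of \(V_\lambda\otimes V_\mu\) chosen in
proportion to dimension.  The asymptotics of this measure were studied by
Biane \cite{Biane} and Bufetov--Gorin \cite{BG}.  The count \(\cN(n-1)\)
is the side of the Durfee square of \(\nu\).

Next let \(N\ge n+2\).  The Schubert classes of the Grassmannian
\(\mathrm{Gr}(n,N)\) are indexed by partitions in the \(n\times(N-n)\)
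rectangle.  Their quantum product is
\(\sigma_\lambda*\sigma_\mu=\sum_{\ell,\nu}
q^\ell C_{\lambda\mu}^{\nu,\ell}\sigma_\nu\), where the coefficients are
Gromov--Witten invariants of degree \(\ell\).  The quantum dimension
\[
 \qdim\nu=\prod_{r<s}\frac{\sin(\pi(\tn_r-\tn_s)/N)}{\sin(\pi(s-r)/N)}
\]
is the value of \(s_\nu\) at \(\zeta_j=e^{\pi i(2j-n-1)/N}\), the totally
positive point of Rietsch \cite{Rietsch}.

\begin{theorem}[Quantum products]\label{thm:quantum}
With \(\omega\) formed from this \(\vct\zeta\),
\begin{equation}\label{eq:quantum}
 \sum_{\ell}q^\ell\sum_\nu C_{\lambda\mu}^{\nu,\ell}\qdim\nu
 =(-1)^{\binom n2}
 \det\bigl[\omega(\tl_r+\tm_s)\,q^{\chi(\tl_r+\tm_s\ge N)}\bigr].
\end{equation}
This is a nonzero polynomial in \(q\) with only real zeros.
\end{theorem}

Its coefficients are therefore log-concave and have no internal zeros.
The absence of internal zeros is Postnikov's theorem
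\cite[Theorem~8.1]{Postnikov}, conjectured by Yong \cite{Yong}, that the
degrees occurring in \(\sigma_\lambda*\sigma_\mu\) form an interval.

\subsection{Outline of the proof}

Section~\ref{sec:tools} sets up an order on real-rooted polynomials,
defines interlacing polygons, and recalls a unitary average.  That average
goes back to Gross--Richards \cite{GR}, whose formulas contain the
untwisted case of \eqref{eq:inertia}.  In the form needed here it is
essentially the convolution formula of Kuijlaars--Rom\'an \cite{KR}.

Section~\ref{sec:core} proves one real-rootedness theorem for the kernel
of an arbitrary convex sequence of vectors.  The factorization used there
adapts the knot-insertion proof of total positivity for B-splines
\cite{dBD}; B-splines also appear in Ma's proof \cite{Ma}.  The elementary
factors are the Chevalley generators of Lam--Pylyavskyy \cite{LP}.  The
closest earlier real-rootedness results concern determinants of periodic
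totally nonnegative matrices \cite{CDMS,LP}.  Our key step,
Lemma~\ref{lem:move}, propagates interlacing among all maximal minors at
once.  This yields the monotonicity behind the independent models and
allows both summands to be random.

Section~\ref{sec:completion} specializes the convex sequence in three
ways and evaluates the resulting determinants.  It ends with consequences,
among them an extension of Walsh's theorem on finite free convolution to
all odd moments.

\section{Zero counts, polygons, and unitary averages}\label{sec:tools}

\subsection{Counting negative zeros}

Let \(\cR\) be the set of Laurent polynomials
\[
 P(t)=c\,t^\ell\prod_i(t+\tau_i),\qquad c>0,\quad\ell\in\ZZ,\quad\tau_i>0 .
\]
For \(\tau>0\) put \(Z_P(\tau)=\ell+\#\{i:\tau_i<\tau\}\).  This step
function is left-continuous, \(Z_{tP}=Z_P+1\), and
\begin{equation}\label{eq:sign}
 \operatorname{sgn}P(-\tau)=(-1)^{Z_P(\tau)}\qquad\text{if }P(-\tau)\ne0 .
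\end{equation}
Write \(P\preceq Q\) if \(P,Q\in\cR\) and \(Z_P\le Z_Q\) everywhere.  This
relation is transitive and ignores positive constant factors.  The chain
\(P\preceq Q\preceq tP\) says that the zeros interlace.  The next lemma is
classical; compare \cite{Wagner}.

\begin{lemma}[Sums and limits]\label{lem:order}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \(P\preceq Q\preceq tP\) and \(c\ge0\), then \(P+cQ\in\cR\) and
\(P\preceq P+cQ\preceq Q\).
\item Membership in \(\cR\) and the relation \(\preceq\) pass to nonzero
coefficientwise limits, provided the exponents stay in a fixed finite
range.
\end{enumerate}
\end{lemma}

\begin{proof}
For \(\operatorname{Im}t>0\) define
\[
 \arg P(t)=\ell\arg t+\sum_i\arg(t+\tau_i)
 =\int_0^\infty Z_P(\tau)\frac{\operatorname{Im}t}{|t+\tau|^2}\,d\tau .
\]
In (a), \(\theta=\arg Q-\arg P\) lies in \([0,\arg t]\subset[0,\pi)\).
Hence \(1+cQ/P\) is nonzero, with principal argument in \([0,\theta]\).
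So \(P+cQ\) has no nonreal zero, and since its coefficients are
nonnegative it lies in \(\cR\).  That principal argument equals
\(\arg(P+cQ)-\arg P\), since both are continuous arguments of the same
function and tend to \(0\) as \(t\to1\).  Thus
\(\arg P\le\arg(P+cQ)\le\arg Q\).  Letting \(t\to-\tau\) gives the
inequalities for all but finitely many \(\tau\), and left-continuity gives
the rest.

For (b), multiply by a fixed power of \(t\) to obtain polynomials.  Then
\(Z_P(\tau)\) counts the zeros in \(|t|<\tau\), and Hurwitz's theorem
applies, again for all but finitely many \(\tau\).
\end{proof}

\begin{lemma}[Independent models]\label{lem:model}
Let \(\eta_1\ge\dots\ge\eta_n\) be real random variables, and put
\(\cN(z)=\#\{k:\eta_k>z\}\) and \(G_z(t)=\EE\,t^{\cN(z)}\).  If
\(G_z\in\cR\), then \(\cN(z)\) has the law of a sum of \(n\) independent
Bernoulli variables.  If \(G_{z'}\preceq G_z\) whenever \(z\le z'\), then
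the \(\eta_k\) have an independent model.
\end{lemma}

\begin{proof}
Since \(G_z(1)=1\) and \(\deg G_z\le n\), we can write
\begin{equation}\label{eq:bernoulli}
 G_z(t)=\prod_{j=1}^n\bigl(1-p_j(z)+p_j(z)t\bigr),\qquad
 1\ge p_1(z)\ge\dots\ge p_n(z)\ge0 .
\end{equation}
This is the first assertion.  Here
\(Z_{G_z}(\tau)=\#\{j:p_j(z)>1/(1+\tau)\}\), so the second hypothesis makes
each \(p_j\) nonincreasing.  The numbers \(-p_j(z)\) are the roots of the
monic polynomial \(u^nG_z(1+1/u)\), so they depend continuously on
\(G_z\).  Hence \(p_j\) is right-continuous, with limits \(1\) at
\(-\infty\) and \(0\) at \(+\infty\).  Take independent \(\xi_j\) with
\(\PP(\xi_j>z)=p_j(z)\).  Then \(\#\{j:\xi_j>z\}\) has the law of
\(\cN(z)\), and \(\eta_k>z\) exactly when \(\cN(z)\ge k\).
\end{proof}

\subsection{Interlacing polygons}

Fix an integer \(N>n\).  A \emph{knot set} is a union \(T\subset\ZZ\) of
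more than \(n\) residue classes modulo \(N\).  We write \(|T|\) for the
number of classes and \(b^+\) for the successor of \(b\) in \(T\).  A
\emph{polygon} on \(T\) is a family of vertices
\(\vct f_b\in\RR[t,t^{-1}]^n\), \(b\in T\), with
\[
 \vct f_{b+N}=(-1)^{n-1}t\,\vct f_b .
\]
A subset \(J=\{b_1<\dots<b_n\}\) of \(T\) is \emph{admissible} if
\(b_n<b_1+N\).  Its minor is
\([J]=\det(\vct f_{b_1},\dots,\vct f_{b_n})\).  We write \(J\le J'\) if
\(b_i\le b_i'\) for all \(i\).  The rotation
\(\rho J=\{b_2,\dots,b_n,b_1+N\}\) satisfies \([\rho J]=t[J]\).  A polygon
is \emph{interlacing} if all its admissible minors lie in \(\cR\) and
\[
 [J]\preceq[J']\qquad\text{whenever }J\le J'.
\]
This property survives restriction to a smaller knot set, and periodic
rescaling of the vertices by positive numbers.

A \emph{step at \(b\)} replaces \(b\in J\) by \(b^+\), provided
\(b^+\notin J+N\ZZ\).  The result \(J'\) is admissible, and
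\(J\le J'\le\rho J\).  It suffices to test the interlacing inequalities on
steps.  Indeed, let \(J\le J'\) be distinct, extend both by
\(b_{i+n}=b_i+N\), and choose \(i\) with \(b_i<b_i'\).  If
\(b_i^+=b_{i+1}\), then also \(b_{i+1}<b_{i+1}'\), and we pass to \(i+1\).
Since \(|T|>n\), we reach a step from \(J\) whose result is still
\(\le J'\).

\begin{example}[The initial polygon]\label{ex:initial}
Let \(I\) be an interval of \(N\) integers.  Let \(\Mat R\) be a real
matrix with rows indexed by \(I\), with \(n\) columns, and with positive
maximal minors.  Its rows extend uniquely to a polygon on \(\ZZ\).  Every
admissible \(J\) is \(\rho^\ell J_0\) for some \(J_0\subset I\), where
\(\ell=\sum_{b\in J}\lfloor(b-\min I)/N\rfloor\).  So \([J]\) is a
positive multiple of \(t^\ell\).  As \(\ell\) increases with \(J\), the
polygon is interlacing.
\end{example}

\begin{remark}[Approximation]\label{rem:dense}
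An \(N\times n\) matrix of rank \(n\) with nonnegative maximal minors is a
limit of matrices with positive maximal minors.  To see this, multiply it
on the left by \([\varepsilon^{(a-b)^2}]_{a,b}\), all of whose minors are
positive for \(0<\varepsilon<1\) \cite{Karlin}, and let
\(\varepsilon\to0\).
\end{remark}

\subsection{A unitary average}

Put \(c_n=\prod_{j=0}^{n-1}j!\).  We use the following formula from
\cite{HC,IZ}.

\begin{theorem}[Harish-Chandra--Itzykson--Zuber]\label{thm:hciz}
If \(\vct\theta\in\RR^n\) has distinct coordinates and the Hermitian
matrix \(\Mat M\) has distinct eigenvalues \(\eta_1,\dots,\eta_n\), then
\[
 \Phi_{\vct\theta}(\Mat M):=
 \EE\,e^{\operatorname{tr}(\diag(\vct\theta)\Mat U\Mat M\Mat U^*)}
 =c_n\frac{\det[e^{\theta_r\eta_s}]}{\Delta(\vct\theta)\Delta(\vct\eta)} .
\]
\end{theorem}

For \(\phi\in C^{2n-2}(\RR)\) define
\(W_\phi(\Mat M)=\det[\phi^{(n-s)}(\eta_r)]_{r,s}/\Delta(\vct\eta)\).
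Equivalently, \(W_\phi\) is the determinant of the divided differences
\(\phi^{(n-s)}[\eta_1,\dots,\eta_r]\).  In that form it extends
continuously to all Hermitian matrices.  It also depends continuously on
\(\phi\) for \(C^{2n-2}\) convergence on compact sets, uniformly for
bounded \(\Mat M\).

\begin{lemma}[Difference kernels as averages]\label{lem:average}
For \(\Mat M=\diag(\vct x)-\Mat U\diag(\vct y)\Mat U^*\) and
\(\phi\in C^{2n-2}(\RR)\),
\[
 c_n\det[\phi(x_r-y_s)]=\Delta(\vct x)\Delta(\vct y)\,\EE\,W_\phi(\Mat M).
\]
\end{lemma}

\begin{proof}
Finite sums \(\phi(u)=\sum_\theta a_\theta e^{\theta u}\) are dense for the
convergence just described, since their closure contains the polynomials.
For such a sum, Cauchy--Binet and Theorem~\ref{thm:hciz} give
\[
 W_\phi=c_n^{-1}\sum_{\theta_1<\dots<\theta_n}
 a_{\theta_1}\cdots a_{\theta_n}\,
 \Delta(\vct\theta)\Delta(-\vct\theta)\,\Phi_{\vct\theta}.
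\]
By invariance of Haar measure,
\(\EE\,\Phi_{\vct\theta}(\Mat M)=
\Phi_{\vct\theta}(\diag\vct x)\,\Phi_{-\vct\theta}(\diag\vct y)\).
Therefore
\[
 \Delta(\vct x)\Delta(\vct y)\,\EE\,W_\phi(\Mat M)
 =c_n\sum_{\theta_1<\dots<\theta_n}a_{\theta_1}\cdots a_{\theta_n}
 \det[e^{\theta_rx_s}]\det[e^{-\theta_ry_s}].
\]
By Cauchy--Binet again, the last sum is \(\det[\phi(x_r-y_s)]\).
\end{proof}

\section{Twisted kernels: the Pl\"ucker sign contradiction}\label{sec:core}

\subsection{Moving one vertex}

\begin{lemma}[Elementary moves preserve interlacing]\label{lem:move}
In an interlacing polygon, replace \(\vct f_a\) by
\(c_0\vct f_a+c\,\vct f_{a^+}\) for all \(a\) in one residue class, where
\(c_0>0\) and \(c\ge0\).  The new polygon is interlacing.
\end{lemma}

\begin{proof}
We may take \(c_0=1\).  Denote the new minors by \([J]^*\).  If \(J\)
admits no step at an element of the given class, then \([J]^*=[J]\).  If it
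admits one, with result \(J^\uparrow\), then
\([J]^*=[J]+c[J^\uparrow]\).  Since \(J\le J^\uparrow\le\rho J\),
Lemma~\ref{lem:order} gives \([J]^*\in\cR\) and
\begin{equation}\label{eq:between}
 [J]\preceq[J]^*\preceq[J^\uparrow].
\end{equation}

Let \(J'\) arise from \(J\) by a step at \(b\).  We must show
\([J]^*\preceq[J']^*\).  If \(J^\uparrow\) does not exist, or equals
\(J'\), then \([J]^*\preceq[J']\preceq[J']^*\).  Otherwise, apply the same
power of \(\rho\) to \(J\) and \(J'\) so that \(a=\min J\) lies in the
given class.  Then
\[
 a<a^+<b<b^+<a+N .
\]
Label \(a,a^+,b,b^+\) by \(1,2,3,4\).  Let \(P_{ij}\) be the old minor of
\(J\setminus\{a,b\}\) together with the knots labelled \(i\) and \(j\).
Then
\[
 [J]^*=P_{13}^*:=P_{13}+cP_{23},\qquad
 [J']^*=P_{14}^*:=P_{14}+cP_{24}.
\]
The old polygon is interlacing, and \(\rho\) replaces \(a\) by \(a+N\), so
\begin{equation}\label{eq:chains}
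 P_{12}\preceq P_{13}\preceq P_{14},\qquad
 P_{23}\preceq P_{24}\preceq P_{34}\preceq tP_{13},\qquad
 P_{24}\preceq tP_{12}.
\end{equation}
Adding \(cP_{23}P_{24}\) to both sides of the Pl\"ucker relation
\(P_{13}P_{24}=P_{12}P_{34}+P_{14}P_{23}\) gives
\begin{equation}\label{eq:plucker}
 P_{13}^*P_{24}=P_{12}P_{34}+P_{14}^*P_{23}.
\end{equation}

Write \(Z_{ij}\) and \(Z_{ij}^*\) for the zero counts at a point \(\tau\),
and suppose that \(Z_{13}^*>Z_{14}^*\).  By left-continuity we may assume
that none of these polynomials vanishes at \(-\tau\).  With \(k=Z_{13}\),
\eqref{eq:between} and \eqref{eq:chains} give
\[
 k\le Z_{14}\le Z_{14}^*<Z_{13}^*\le Z_{23}\le Z_{24}\le Z_{34}\le k+1 .
\]
Hence \(Z_{14}^*=k\) and \(Z_{13}^*=Z_{23}=Z_{24}=Z_{34}=k+1\).  Also
\(Z_{24}-1\le Z_{12}\le Z_{13}\), so \(Z_{12}=k\).  By \eqref{eq:sign},
the left side of \eqref{eq:plucker} is positive at \(t=-\tau\), while both
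terms on the right are negative.  This is a contradiction.
\end{proof}

\begin{lemma}[Determinantal mixtures]\label{lem:mixture}
Let \(\Mat F\) have as columns \(N\) consecutive vertices of an interlacing
polygon on \(\ZZ\).  Let \(\Mat S\) be a real \(N\times n\) matrix with
nonnegative maximal minors.  Then \(\det(\Mat F\Mat S)\in\cR\cup\{0\}\).
\end{lemma}

\begin{proof}
Index the vertices by \(1,\dots,N\).  By Remark~\ref{rem:dense} and
Lemma~\ref{lem:order}(b), assume that the maximal minors of \(\Mat S\) are
positive.  Appending a column \((L,L^2,\dots,L^N)^{\mathsf T}\) with large
\(L\) preserves this property.  So the column space \(V_n\) of \(\Mat S\)
extends to a flag \(V_n\subset\dots\subset V_N=\RR^N\) in which each
\(V_k\) has a basis with positive maximal minors.

For \(1\le j\le k\), the vectors of \(V_k\) supported on \([j,j+N-k]\) form
a line.  Let \(\vct v_j^k\) be the one with \(j\)-th coordinate \(1\).  Its
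coordinates on that interval are ratios of maximal minors, hence positive.
The vector \(\vct v_j^k-\vct v_j^{k+1}\in V_{k+1}\) is supported on
\([j+1,j+N-k]\), and its coordinate at \(j+N-k\) is positive.  Hence
\[
 \vct v_j^k=\vct v_j^{k+1}+c_{jk}\vct v_{j+1}^{k+1},\qquad c_{jk}>0 .
\]
The \(\vct v_j^N\) form the standard basis.  For \(k=N-1,\dots,n\) in turn,
apply Lemma~\ref{lem:move} at \(j=1,\dots,k\) with these coefficients.  The
result is an interlacing polygon whose vertices at \(1,\dots,n\) are the
\(\Mat F\vct v_j^n\).  Their determinant lies in \(\cR\).  Multiplying it
by the top maximal minor of \(\Mat S\) gives \(\det(\Mat F\Mat S)\).
\end{proof}

\subsection{Removing knots}

Let \(n\le m\le N-2\).  A sequence \(\vct w_b\in\RR^m\), \(b\in\ZZ\), is
\emph{convex} if \(\vct w_{b+N}=(-1)^{m-1}\vct w_b\) and
\[
 \det(\vct w_{b_1},\dots,\vct w_{b_m})>0
 \qquad\text{for }b_1<\dots<b_m<b_1+N .
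\]
Any \(N\) consecutive vectors with positive ordered maximal minors extend
uniquely to a convex sequence.  Define
\begin{equation}\label{eq:K}
 K(a,b)=\det(\vct w_b,\vct w_{a+1},\dots,\vct w_{a+m-1}).
\end{equation}
Then \(K(b,b)>0\), and \(K(a,b)=0\) for \(a<b<a+m\).  Moreover
\(K(a+N,b+N)=K(a,b)\) and \(K(a+N,b)=(-1)^{m-1}K(a,b)\).

\begin{proposition}\label{prop:transform}
If \((\vct f_b)\) is an interlacing polygon on \(\ZZ\), then so is
\[
 \vct g_b=\sum_{a=b}^{b+N-1}K(a,b)\,\vct f_a .
\]
\end{proposition}

\begin{proof}
\emph{Relations.}  A relation is a finitely supported function
\(\gamma:\ZZ\to\RR\) with \(\sum_j\gamma(j)\vct w_j=0\).  Put
\[
 \Lambda(\gamma)=\sum_{a\in\ZZ}\Bigl(\sum_{j\le a}\gamma(j)K(a,j)\Bigr)
 \vct f_a .
\]
The inner sum also equals \(-\sum_{j>a}\gamma(j)K(a,j)\), so only finitely
many terms are nonzero.  If \(\delta_b\) is the unit mass at \(b\), then
\(\delta_b+(-1)^m\delta_{b+N}\) is a relation, and its image under
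\(\Lambda\) is \(\vct g_b\).

Let \(T\) be a knot set with \(|T|\ge m+1\).  A knot \(b\) and its next
\(m\) successors lie in \([b,b+N)\).  By Cramer's rule they support exactly
one relation \(\gamma_b^T\) with \(\gamma_b^T(b)=1\), and its coefficients
strictly alternate in sign.  The vectors
\(\vct f_b^T=\Lambda(\gamma_b^T)\) form a polygon on \(T\).

Suppose that a relation \(\gamma\) is supported on \(b\) and its next
\(m+1\) successors in \(T\).  Suppose also that \(\gamma(b)=1\) and that
\((-1)^m\gamma\ge0\) at the last of these knots.  Then
\begin{equation}\label{eq:twoterm}
 \gamma=\gamma_b^T+c\,\gamma_{b^+}^T\qquad\text{with }c\ge0 .
\end{equation}
Indeed, \(\gamma-\gamma_b^T\) is a relation supported within the support of
\(\gamma_{b^+}^T\), and the last coefficient gives the sign of \(c\).

\emph{Every \((\vct f_b^T)\) is interlacing.}  For \(T=\ZZ\), the two
expressions for the inner sum show that it vanishes for \(a<b\) and for
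\(a>b\).  So \(\vct f_b^\ZZ=K(b,b)\vct f_b\), which is interlacing.

Now let \(T'=T\cup(u+N\ZZ)\) with \(u\notin T\), and assume the claim for
\(T'\).  For \(b\in T\), the interval \([b,b+N)\) contains only one new
knot.  So \eqref{eq:twoterm} for \(T'\) applies to \(\gamma_b^T\), and
\[
 \vct f_b^T=\vct f_b^{T'}+c_b\vct f_{b^+}^{T'},\qquad c_b\ge0,
\]
with successors taken in \(T'\).  Perform these replacements for
\(b\in T\cap(u,u+N)\) in increasing order.  At each stage the vertex at
\(b^+\) is still unchanged, so each replacement is a move of
Lemma~\ref{lem:move}.  We obtain an interlacing polygon on \(T'\) with
vertices \(\vct f_b^T\) on \(T\) and \(\vct f_u^{T'}\) at \(u\).
Restricting it to \(T\) proves the claim.

\emph{The last factor.}  Let \(|T|=m+1\).  Then \(b+N\) is the
\((m+1)\)-st successor of \(b\) in \(T\).  Applying \eqref{eq:twoterm} to
\(\delta_b+(-1)^m\delta_{b+N}\) gives
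\begin{equation}\label{eq:last}
 \vct g_b=\vct f_b^T+c_b'\vct f_{b^+}^T,\qquad c_b'\ge0\quad(b\in T),
\end{equation}
with successors now taken in \(T\).  By multilinearity, an admissible minor
of \((\vct g_b)_{b\in T}\) is the same minor of \((\vct f_b^T)\) plus a
nonnegative combination of other admissible minors.  In particular it is
nonzero.

All vertices move in \eqref{eq:last}, so we use a spare knot to store one
of them.  As \(N\ge m+2\), there is \(u\notin T\).  Take the interlacing
polygon on \(T'=T\cup(u+N\ZZ)\) constructed above, and replace its vertex
at \(u\) by \(\varepsilon\vct f_u^{T'}+\vct f_{u^+}^T\), where
\(\varepsilon>0\).  Then, for \(b\in T\cap(u,u+N)\) in increasing order,
add to the vertex at \(b\) the multiple \(c_b'\) of the next vertex in
\(T'\).  These are all moves of Lemma~\ref{lem:move}.  As
\(\varepsilon\to0\), the restriction to \(T\) tends to \eqref{eq:last}.  By
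Lemma~\ref{lem:order}(b), \((\vct g_b)_{b\in T}\) is interlacing.

Finally, an admissible subset of \(\ZZ\) and a step from it involve
\(n+1\le m+1\) residue classes.  They therefore lie in such a set \(T\), so
\((\vct g_b)\) is interlacing on \(\ZZ\).
\end{proof}

\begin{theorem}[Twisted kernels of convex sequences]\label{thm:master}
Let \(I\) be an interval of \(N\) integers, and put
\[
 \Mat K(t)=\Bigl[K(a,b)\bigl((-1)^{m-n}t\bigr)^{\chi(a<b)}\Bigr]_{a,b\in I}.
\]
Let \(\Mat R,\Mat S\) be real \(N\times n\) matrices with nonnegative
maximal minors.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\det(\Mat R^{\mathsf T}\Mat K(t)\Mat S)\in\cR\cup\{0\}\).
\item Let \(P\) and \(P'\) be nonzero maximal minors of
\(\Mat R^{\mathsf T}\Mat K(t)\), on column sets \(J\le J'\).  Then
\(P\preceq P'\).  If also \(b_s'\le b_{s+1}\) for \(s<n\), then
\(P'\preceq tP\).
\end{enumerate}
\end{theorem}

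\begin{proof}
By Remark~\ref{rem:dense} and Lemma~\ref{lem:order}(b), assume that the
maximal minors of \(\Mat R\) are positive.  Apply
Proposition~\ref{prop:transform} to the polygon of
Example~\ref{ex:initial}.  Since
\(K(a+N,b)\vct f_{a+N}=(-1)^{m-n}t\,K(a,b)\vct f_a\), the vertices
\(\vct g_b\) with \(b\in I\) are the columns of
\(\Mat R^{\mathsf T}\Mat K(t)\).  Now (i) is Lemma~\ref{lem:mixture}.  Part
(ii) is the interlacing property, since its last hypothesis says that
\(J'\le\rho J\).
\end{proof}

\section{Completion of the proofs and consequences}\label{sec:completion}

\subsection{Difference powers and Hermitian matrices}

Call signed measures \(\phi_1,\dots,\phi_n\) on \(\RR\) a \emph{positive
system} if \(\int(1+|x|)^d\,d|\phi_r|<\infty\) and
\(\det[\phi_r(E_s)]\ge0\) for all disjoint intervals \(E_1<\dots<E_n\).
Unit masses at increasing points are an example.

\begin{proposition}\label{prop:continuous}
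For positive systems \((\phi_r)\), \((\psi_s)\) and an integer
\(d\ge n-1\),
\begin{equation}\label{eq:gram}
 \det\Bigl[\iint\kappa_d(x-y;t)\,d\phi_r(x)\,d\psi_s(y)\Bigr]
 \in\cR\cup\{0\}.
\end{equation}
Denote this determinant by \(P_{\vct y}\) when \(\psi_s=\delta_{y_s}\).  If
\(P_{\vct y}\) and \(P_{\vct y'}\) are nonzero and \(y_s\le y_s'\) for all
\(s\), then \(P_{\vct y}\preceq P_{\vct y'}\).  If also
\(y_s'\le y_{s+1}\) for \(s<n\), then \(P_{\vct y'}\preceq tP_{\vct y}\).
\end{proposition}

\begin{proof}
For an integer \(L\ge1\), take \(m=d+1\), \(I=[-L^2,L^2+d]\), and
\(\vct w_b=(1,b,\dots,b^d)\) for \(b\in I\).  By Vandermonde's formula
these vectors extend to a convex sequence, and
\[
 K(a,b)=C_d\prod_{j=1}^d(a+j-b)\qquad(|a|\le L^2,\ b\in I)
\]
with a constant \(C_d>0\).  For \(|a|\le L^2\) put
\(R_{ar}=\phi_r([a/L,(a+1)/L))\), and let the remaining rows of \(\Mat R\)
be zero.  Define \(\Mat S\) in the same way from \((\psi_s)\).  Both have
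nonnegative maximal minors.

The entry of \(\Mat K(t)/(C_dL^d)\) at
\((\lfloor Lx\rfloor,\lfloor Ly\rfloor)\) tends to \(\kappa_d(x-y;t)\) as
\(L\to\infty\).  On the rows and columns used, its coefficients are
\(O((1+|x|)^d(1+|y|)^d)\), uniformly in \(L\).  The assertions now follow
from dominated convergence, Theorem~\ref{thm:master} and
Lemma~\ref{lem:order}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:colombo}]
For real \(p>n-1\), the function \(\phi(u)=u^{n-1}|u|^pt^{\chi(u<0)}\) is
of class \(C^{2n-2}\).  For \(j<n\),
\[
 \phi^{(j)}(u)=j!\binom{n-1+p}{j}u^{n-1-j}|u|^pt^{\chi(u<0)} .
\]
Taking out row and column factors from the numerator of \(W_\phi\) leaves
a Vandermonde determinant.  So Lemma~\ref{lem:average} reads
\begin{equation}\label{eq:real-p}
 \det[\phi(x_r-y_s)]=\prod_{j=0}^{n-1}\binom{n-1+p}{j}\cdot
 \Delta(\vct x)\Delta(\vct y)\,
 \EE\bigl[|\det\Mat M|^p\,t^{\ind\Mat M}\bigr].
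\end{equation}
Both sides are analytic in \(\operatorname{Re}p>0\), so
\eqref{eq:real-p} holds for all \(p>0\).  This proves \eqref{eq:inertia}
for \(d\ge n\).  Letting \(p\downarrow0\) gives it for \(d=n-1\), with the
expectation restricted to \(\{\det\Mat M\ne0\}\).  Put \(t=1\) there and
compare with Lemma~\ref{lem:average} for \(\phi(u)=u^{n-1}\).  This shows
that the event has probability one.  Thus \eqref{eq:inertia} holds for all
\(d\ge n-1\), and \(D_d\ne0\).  Proposition~\ref{prop:continuous} then
gives \(D_d\in\cR\).

Suppose that \(-\tau<0\) is a multiple zero of
\(P=D_d(\vct x,\vct y;\cdot)\).  Choose nonempty open intervals
\(E_s\subset(y_s,y_{s+1})\) containing no \(x_r\), where
\(y_{n+1}=\infty\).  For \(\vct y'\in E_1\times\dots\times E_n\), the
polynomial \(P'=D_d(\vct x,\vct y';\cdot)\) satisfies
\(Z_P\le Z_{P'}\le Z_P+1\).  Since \(Z_P\) jumps by at least two at
\(\tau\), the function \(Z_{P'}\) also jumps there.  So \(P'(-\tau)=0\) for
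all such \(\vct y'\).

For \(y\in E_s\), however, \(\kappa_d(x_r-y;-\tau)\) is a nonzero constant
multiple of \((x_r-y)^d\).  These \(n\le d+1\) polynomials in \(y\) are
linearly independent, again by Vandermonde's formula.  So the possible
\(s\)-th columns span \(\RR^n\) for each \(s\).  By multilinearity, some
choice of \(\vct y'\) has \(P'(-\tau)\ne0\), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
We have \(\cN(z)=\ind\bigl(-\Mat A-\Mat U(\Mat B-z)\Mat U^*\bigr)\).  Let
\(\vct x\) and \(\vct y\) be the increasing spectra of \(-\Mat A\) and
\(\Mat B-z\).  Assume first that any deterministic summand has simple
spectrum.  By Haar invariance and \eqref{eq:inertia} with \(d=n-1\), the
conditional generating function of \(\cN(z)\) given the spectra is a
positive constant times
\(D_{n-1}(\vct x,\vct y;t)/(\Delta(\vct x)\Delta(\vct y))\).  Dividing by
its value at \(t=1\) gives (iii).

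The laws of \(\vct x\) and \(\vct y\) have the forms
\(\Delta(\vct x)\det[\phi_r(dx_s)]\) and
\(\Delta(\vct y)\det[\psi_r(dy_s)]\) for positive systems.  When we
average, the Vandermonde factors cancel.  Two applications of the integral
Cauchy--Binet formula show that \(G_z(t)=\EE\,t^{\cN(z)}\) is a positive
multiple of \eqref{eq:gram}.  Hence \(G_z\in\cR\).  For (ii) we may assume
by symmetry that \(\Mat B\) is deterministic.  Increasing \(z\) then
decreases \(\vct y\), so \(G_{z'}\preceq G_z\) for \(z\le z'\).

If a deterministic summand has repeated eigenvalues, approximate it by
matrices with simple spectra.  The generating functions converge at every
\(z\) outside the countable set where
\(\PP(z\in\operatorname{spec}\Mat H)>0\).  By Lemma~\ref{lem:order}(b), the
two conclusions about \(G_z\) persist outside that set.  They extend to all
\(z\) by right-continuity of \(z\mapsto G_z\) and the same lemma.  Now
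apply Lemma~\ref{lem:model}.
\end{proof}

\subsection{Tensor products and quantum products}

Let \(\vct w_b\), \(b\in\ZZ\), be the coordinate vector of \(u^b\) in the
basis \(1,u,\dots,u^{n-1}\) of the ring
\(\mathbb C[u]/\prod_j(u-\zeta_j)\).  Its last coordinate is
\(\omega(b)\).  In particular,
\begin{equation}\label{eq:gap}
 \omega(0)=\omega(1)=\dots=\omega(n-2)=0 .
\end{equation}
Put \(\Pi=\zeta_1\cdots\zeta_n\), and form \(K\) from these vectors by
\eqref{eq:K} with \(m=n\).  Then, for \(c\in\ZZ\),
\begin{align}
 \det(\vct w_{b_1},\dots,\vct w_{b_n})
   &=\det[\zeta_r^{b_s}]/\Delta(\vct\zeta),\label{eq:wminor}\\
 K(a,b)&=(-1)^{n-1}\Pi^{a+1}\omega(b-a-1),\label{eq:Komega}\\
 \det[\omega(\tl_r+\tm_s-c)]
   &=(-1)^{\binom n2}\Pi^{-c}s_\lambda(\vct\zeta)s_\mu(\vct\zeta).
   \label{eq:schur}
\end{align}
The first identity follows by evaluating at the \(\zeta_j\).  The second
holds because multiplication by \(u\) has determinant \(\Pi\).  The third
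follows by using \eqref{eq:omega} to factor the matrix.  Coinciding
\(\zeta_j\) are handled by continuity.

Write \(\mathsf a_\lambda=\det[u_s^{\tl_r}]\), so that
\(\mathsf a_\lambda=s_\lambda\mathsf a_0\).  For a function \(\phi\) on the
nonnegative integers, let \(\mathcal L_\phi\) be the linear functional
sending \(u_1^{k_1}\cdots u_n^{k_n}\) to \(\prod_j\phi(k_j)/n!\).
Expanding both alternants gives
\begin{equation}\label{eq:functional}
 \mathcal L_\phi(\mathsf a_\lambda\mathsf a_\mu)=\det[\phi(\tl_r+\tm_s)].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Take \(\phi(k)=\omega(k-z-1)t^{\chi(k>z)}\), and apply
\(\mathcal L_\phi\) to
\(\mathsf a_\lambda\mathsf a_\mu=
\sum_\nu c_{\lambda\mu}^\nu\mathsf a_\nu\mathsf a_0\).  This gives
\[
 \det[\phi(\tl_r+\tm_s)]=\sum_\nu c_{\lambda\mu}^\nu\det[\phi(\tn_r+n-s)].
\]
Consider row \(r\) of a determinant on the right.  If \(\tn_r>z\), every
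entry carries the factor \(t\).  If \(\tn_r\le z\), every entry carrying
that factor vanishes by \eqref{eq:gap}.  By \eqref{eq:schur}, the
determinant therefore equals
\[
 (-1)^{\binom n2}\Pi^{-z-1}s_\nu(\vct\zeta)\,t^{\#\{r:\tn_r>z\}} .
\]
Dividing the identity by its value at \(t=1\) proves \eqref{eq:tensor}.

For \(b_1<\dots<b_n\), the quotient \eqref{eq:wminor} is \(\Pi^{b_1}\)
times a Schur polynomial in \(\vct\zeta\), so it is positive.  Put
\(a_r=-1-\tl_r\) and \(b_s=\tm_s-z-1\).  Choose an interval \(I\) of
\(N\ge n+2\) integers containing all \(b_s\), \(b_s-1\) and
\(a_r,\dots,a_r+n-1\).  Extend \((\vct w_b)_{b\in I}\) to a convex
sequence; formula \eqref{eq:Komega} remains valid for \(a=a_r\) and
\(b\in I\).

Since \(a_r<b_s\) exactly when \(\tl_r+\tm_s>z\), the polynomial
\(G_z=\EE\,t^{\cN(z)}\) is a constant multiple of the minor of
\(\Mat K(t)\) on rows \(\{a_r\}\) and columns \(\{b_s\}\).  As
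\(G_z(1)=1\), Theorem~\ref{thm:master}, with \(\Mat R\) and \(\Mat S\)
selecting these rows and columns, gives \(G_z\in\cR\).  Replacing \(z\) by
\(z+1\) lowers each \(b_s\), so \(G_{z+1}\preceq G_z\).  Since
\(G_z=G_{\lfloor z\rfloor}\) for real \(z\), Lemma~\ref{lem:model}
completes the proof.
\end{proof}

We need one fact about quantum cohomology; see \cite{Bertram} and
\cite[\S3]{Postnikov}.  The ring \(QH^*(\mathrm{Gr}(n,N))\) is the quotient
of \(\ZZ[q][u_1,\dots,u_n]^{S_n}\) by the ideal
\[
 \mathcal J=\bigl(h_{N-n+1},\dots,h_{N-1},\,h_N+(-1)^nq\bigr),
 \qquad h_k=s_{(k)},
\]
and \(\sigma_\lambda\) is the class of \(s_\lambda\).

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Here \(\zeta_j^N=(-1)^{n-1}\) and \(\Pi=1\).  The function
\(\phi(k)=\omega(k)q^{\lfloor k/N\rfloor}\) therefore satisfies
\(\phi(k+N)=(-1)^{n-1}q\,\phi(k)\).  So \(\mathcal L_\phi\), extended
\(\mathbb C[q]\)-linearly, vanishes on the ideal \(\mathcal I\) generated
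by the polynomials \(u_j^N-(-1)^{n-1}q\).

For \(1\le j\le n\), the product \(h_{N-n+j}\mathsf a_0\) is the alternant
with exponents \(N+j-1,n-2,\dots,0\).  Modulo \(\mathcal I\), it is zero
for \(j<n\) and equals \((-1)^{n-1}q\,\mathsf a_0\) for \(j=n\).  Hence
\(\mathsf a_0\mathcal J\subset\mathcal I\), and \eqref{eq:functional} gives
\[
 \det[\phi(\tl_r+\tm_s)]
 =\sum_{\ell,\nu}q^\ell C_{\lambda\mu}^{\nu,\ell}\det[\phi(\tn_r+n-s)].
\]
The arguments on the right are at most \(N+n-2\), and \(\omega\) vanishes
on \([N,N+n-2]\) by \eqref{eq:gap}.  So \(\phi\) may be replaced there by
\(\omega\).  By \eqref{eq:schur}, each determinant on the right is then
\((-1)^{\binom n2}\qdim\nu\).  The arguments on the left are less than
\(2N\).  This proves \eqref{eq:quantum}, whose value at \(q=1\) is
\(\qdim\lambda\cdot\qdim\mu>0\).

The set \(\{\zeta_j\}\) is closed under conjugation, so the \(\vct w_b\)
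are real.  They satisfy \(\vct w_{b+N}=(-1)^{n-1}\vct w_b\), and
Vandermonde's formula evaluates \eqref{eq:wminor} as
\[
 \prod_{r<s}\frac{\sin(\pi(b_s-b_r)/N)}{\sin(\pi(s-r)/N)} .
\]
They thus form a convex sequence.  Take \(I=[0,N-1]\),
\(a_r=N-1-\tl_r\) and \(b_s=\tm_s\).  Then
\(K(a_r,b_s)=\omega(\tl_r+\tm_s)\), and \(a_r<b_s\) exactly when
\(\tl_r+\tm_s\ge N\).  So \eqref{eq:quantum} is, up to sign, a nonzero
\(n\times n\) minor of \(\Mat K(q)\).  Its zeros are real by
Theorem~\ref{thm:master}.
\end{proof}

\subsection{Further consequences}

We first recover the known theorem with which we began.

\begin{corollary}[Colombo's conjecture \cite{DGM,LTWL,Ma}]
\label{cor:colombo}
For even \(n\), distinct real \(x_r\) and an integer \(d\ge n-1\), the
matrix \([(x_r-x_s)^d]\) is nonsingular.
\end{corollary}

\begin{proof}
Order the nodes and put \(D(t)=D_d(\vct x,\vct x;t)\).  For odd \(d\), the
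determinant is \(D(1)>0\).  For even \(d\), it is \(D(-1)\).  Since
\(\kappa_d(-u;t)=(-1)^{n-1}t\,\kappa_d(u;1/t)\), transposition gives
\(D(t)=t^nD(1/t)\).  If \(D(-1)=0\), differentiating this identity gives
\(D'(-1)=-D'(-1)\).  Then \(-1\) is a multiple zero, contrary to
Theorem~\ref{thm:colombo}.
\end{proof}

The polynomial \(\EE\det(z-\Mat A-\Mat U\Mat B\Mat U^*)\) is the finite
free convolution of the two characteristic polynomials \cite{MSS}.  It has
\(n\) real zeros by Walsh's theorem \cite{Walsh}.  The following extension
parallels the Karlin--Szeg\H{o} theorem on Wronskians of orthogonal
polynomials \cite{KS}.

\begin{corollary}[Odd moments]
Let \(\Mat A,\Mat B\) be deterministic with simple spectra, and let
\(k\ge1\) be odd.  The polynomial
\(F(z)=\EE\bigl[\det(z-\Mat A-\Mat U\Mat B\Mat U^*)^k\bigr]\), of degree
\(nk\), has exactly \(n\) distinct real zeros, and it changes sign at each.
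\end{corollary}

\begin{proof}
Put \(G_z(t)=\EE[|\det(z-\Mat H)|^kt^{\cN(z)}]\).  By
Theorem~\ref{thm:colombo} and Proposition~\ref{prop:continuous} with
\(d=n-1+k\), the quotient \(G_z(t)/G_z(1)\) factors as in
\eqref{eq:bernoulli}.  The functions \(p_j\) are continuous and
nonincreasing, and they pass from \(1\) to \(0\).  Now
\[
 F(z)=G_z(-1)=G_z(1)\prod_{j=1}^n\bigl(1-2p_j(z)\bigr),\qquad G_z(1)>0 .
\]
Since \(F\) has finitely many zeros, each \(p_j\) equals \(1/2\) at exactly
one point.  These \(n\) points are distinct because \(-1\) is never a
multiple zero of \(G_z\).
\end{proof}

\begin{corollary}[Normal approximation and gap probabilities]
In Theorem~\ref{thm:horn} or Theorem~\ref{thm:tensor}, let \(\cN=\cN(z)\)
have mean \(M\) and variance \(v\).  Then
\(1-e^{-M}\le\PP(\cN\ge1)\le M\).  If \(v>0\), the distribution function of
\((\cN-M)/\sqrt v\) differs from the standard normal one by at most
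\(C/\sqrt v\), where \(C\) is an absolute constant.
\end{corollary}

\begin{proof}
By \eqref{eq:bernoulli}, \(\PP(\cN=0)=\prod_j(1-p_j)\) lies between \(1-M\)
and \(e^{-M}\).  The second assertion is the Berry--Esseen theorem, since
the third absolute central moment of a Bernoulli variable is at most its
variance.
\end{proof}

So divergence of the variance alone forces Gaussian fluctuations.  We do
not estimate the variance here.

\begin{remark}[Half-lines are essential]
For \(\Mat A=\Mat B=\diag(1,-1)\), the spectrum of \(\Mat H\) is symmetric
about \(0\).  The number of eigenvalues in \((-1,1)\) is \(0\) or \(2\),
each with positive probability, so it is not a sum of independent
Bernoulli variables.  Thus Theorem~\ref{thm:horn}(i) does not extend to
bounded intervals, and (ii) does not extend to the joint law.
\end{remark}

\end{document}
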